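# The Critical Exponent for Uniqueness of Static Put Hedges under Shortfall Risk and Bounded Stochastic Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the optimal static position in vanilla puts is unique for an investor who also trades the stock and minimizes shortfall risk with loss exponent $p>1$. We work in one-factor stochastic volatility models with bounded drifts, any correlation in $(-1,1)$, and a regular increasing volatility function bounded away from zero and infinity. İlhan, Jonsson and Sircar proved uniqueness assuming that the dual optimizer is an equivalent measure. For exotic claims in $L^s$, $s\ge p$, we show that this assumption can be dropped if and only if $s\ge\frac43(p-1)$. In particular, uniqueness holds for all claims in $L^p$ exactly when $p\le4$. The reason is that the stock alone replicates a put under some absolutely continuous martingale measure with density in $L^r$ if and only if $r<4/3$. For bounded claims, the same exponent governs stability of uniqueness under equivalent changes of the prior that keep the market price of risk bounded.

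## 1 Introduction

The seller of an exotic claim $G^e$, who trades a stock $S$ dynamically and sells $\lambda\in\mathbb R^n$ units of vanilla options $G$ at prices $g$, faces the problem

$$\inf_{\lambda,\theta}\ \rho\Big(\int_0^T\theta\,dS-G^e-\lambda\cdot(G-g)\Big).$$

İlhan, Jonsson and Sircar [10] analyzed it for convex risk measures $\rho$, and especially for shortfall risk with loss $(x^+)^p/p$. Their Theorem 3.2 gives uniqueness of the optimal $\lambda$ when $S$ is continuous, the options are not redundant, and the martingale measure solving the dual problem is *equivalent* to the prior.

The last condition concerns an unknown optimizer. It can fail, because that measure vanishes wherever the hedge has no shortfall. A four-state example in [10] shows that the optimal risk can then be either strictly convex or affine in $\lambda$. This leaves open what happens in the situation that motivates static hedging, where standard options are held against volatility risk.

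**Static Hedging of Volatility Risk**

We settle this question for puts, in the bounded-volatility diffusion models of Assumption 2.1. Following Remark 2.4 of [10], we allow unbounded exotic claims. For $s\ge p$, uniqueness holds for all claims in $L^s$ precisely when $s\ge\frac43(p-1)$. Within this class of models, the threshold does not depend on the coefficients, the strikes, the maturity or the shortfall level. Below it, we construct path-dependent claims with arbitrarily long intervals of optimal positions in a single put, at a price that admits no static arbitrage. After an arbitrarily small change of the prior in $L^r$, $r<4/3$, the same happens for *bounded* claims and every $p>1$.

Here is a heuristic for the exponent. A self-financing stock portfolio can be quoted as an implied volatility for the put. At the money, with time $\tau$ to expiry, the gap between implied and spot volatility, measured in units of $\sqrt\tau$, is unstable and grows like $\tau^{-3/2}$. A measure that steers spot volatility to contain this gap accumulates entropy $\frac32\log(1/\tau)$. The stock is at the money with probability of order $\tau^{1/2}$, so these paths contribute about

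$$\tau^{\frac12-\frac32(r-1)}$$

to the $r$th moment of the density. Away from the money, trading the stock can contain the gap instead.

Section 2 states the results, and Section 3 reduces them to a theorem on replication. Section 4 introduces coordinates for implied volatility. The lower bound, including the critical case, is proved in Section 5, and the matching example is constructed in Section 6. Section 7 concludes.

## 2 Problem Formulation & Main Results

### 2.1 The Model

Let $W^1,W^2$ be independent Brownian motions on $[0,T]$ under $P$, with their augmented filtration. Interest rates are zero, and

$$dS_t=\mu(Y_t)S_t\,dt+\sigma(Y_t)S_t\,dW^1_t,\qquad dY_t=b(Y_t)\,dt+\nu\,dW^1_t+\nu'\,dW^2_t,$$

where $|\nu|<1$ and $\nu'=\sqrt{1-\nu^2}$. This is the model (5.1)–(5.2) of [10], with the diffusion coefficient of $Y$ normalized to one.

**Assumption 2.1.** The functions $\mu,b$ are bounded and Lipschitz. The function $\sigma\in C^3(\mathbb R)$ is bounded and bounded away from zero, with $\sigma'>0$ and $|\sigma''|+|\sigma'''|\le C\sigma'$.

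This is in force throughout. An example is $\sigma(y)=\sigma_0+\sigma_1\tanh y$ with $\sigma_0>\sigma_1>0$. Since $\log\sigma'$ is Lipschitz and $\sigma$ is bounded, $\sigma'$ is bounded. The hedging instruments are puts $G_i=(K_i-S_T)^+$ with distinct positive strikes.

Let $\mathcal M^a$ and $\mathcal M^e$ be the absolutely continuous and the equivalent local martingale measures. A subscript $r$ means that the density is in $L^r(P)$. Write $\sigma_t=\sigma(Y_t)$, and let $\chi_t=\mu(Y_t)/\sigma_t$ be the market price of risk. The minimal martingale measure $Q^0$ has density process $Z^0=\mathcal E(-\int\chi\,dW^1)$, which has all positive and negative moments. Under $Q^0$, the processes $B^1=W^1+\int\chi\,dt$ and $B^2=W^2$ are independent Brownian motions.

If $Q\in\mathcal M^a$ has density process $Z$, Girsanov's theorem gives a process $\gamma$ such that $B^1$ and $\tilde B^2=B^2-\int\gamma\,dt$ are independent $Q$-Brownian motions, and

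$$d\log Z=-\chi\,dB^1+\gamma\,d\tilde B^2+\tfrac12(\chi^2+\gamma^2)\,dt\qquad Q\text{-a.s.}\tag{2.1}$$

If $Q\in\mathcal M^a_r$ for some $r>1$, its entropy is finite, so $\mathbb E^Q\int_0^T\gamma^2dt<\infty$.

### 2.2 Shortfall Risk

Fix $\xi>0$ and $1<p<\infty$, and put $q=p/(p-1)$ and $c_\xi=(p\xi)^{1/p}$. Let $\mathcal C$ consist of the bounded random variables dominated by the terminal value of a gains process that is bounded below. For $X\in L^p$, define

$$\rho(X)=\inf\{m:\|(-m-X)^+\|_p\le c_\xi\},\qquad u(X)=\inf_{V\in\mathcal C}\rho(V-X).$$

An *optimal static hedge* is a minimizer of $\lambda\mapsto u(G^e+\lambda\cdot G)-\lambda\cdot g$. For bounded $X$, formula (3.4) of [10] states that

$$u(X)=\max_{Q\in\mathcal M^a_q}\Big(\mathbb E^Q[X]-c_\xi\Big\|\frac{dQ}{dP}\Big\|_q\Big).\tag{2.2}$$

This extends to $L^p$. By Hölder's inequality, the supremum on the right is at most $u(X)\le\rho(-X)$. Both sides are therefore finite, convex and bounded above near zero, hence continuous. The supremum is attained by weak compactness, since the functional is at most $N-\frac12c_\xi\|dQ/dP\|_q$ once $\|(X-N)^+\|_p\le c_\xi/2$.

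Differentiating along segments, as in [10, Lemma 3.5], shows that $Q\in\mathcal M^a_q$ with density $Z_T$ is a maximizer if and only if

$$(\mathbb E^{Q'}-\mathbb E^Q)\Big[X-c_\xi\big(Z_T/\|Z_T\|_q\big)^{q-1}\Big]\le0\quad\text{for all }Q'\in\mathcal M^a_q.\tag{2.3}$$

Our examples satisfy the price condition (2.16) of [10], which excludes static arbitrage and redundant options:

$$\inf_{Q\in\mathcal M^e_q}\mathbb E^Q[\lambda\cdot G]<\lambda\cdot g<\sup_{Q\in\mathcal M^e_q}\mathbb E^Q[\lambda\cdot G]\quad\text{for all }\lambda\ne0.\tag{2.4}$$

### 2.3 Uniqueness and Its Failure

**Theorem 2.2.** *Let $p\le s\le\infty$.*

*(a) If $s\ge\frac43(p-1)$, then $\lambda\mapsto u(G^e+\lambda\cdot G)$ is strictly convex on $\mathbb R^n$ for every $G^e\in L^s$. Thus there is at most one optimal static hedge.*

*(b) If $s<\frac43(p-1)$ and $n=1$, there is a price $g$ satisfying (2.4) with the following property. For every $\bar\lambda>0$ there is a nonnegative $G^e\in L^s$ for which every $\lambda\in[-\bar\lambda,\bar\lambda]$ is optimal.*

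Taking $s=p$ gives the threshold $p=4$.

The next result concerns bounded claims, as in [10]. Call $P'\sim P$ a *regular prior* if the drift rate of $B^1$ under $P'$, which is its market price of risk, is bounded. Under such a prior, $\rho$, $u$ and (2.4) are defined with $P'$ in place of $P$, and (2.2)–(2.3) remain valid.

**Theorem 2.3.** *Let $p>1$ be arbitrary.*

*(a) Let $P'$ be a regular prior with $dP'/dP\in L^r(P)$ for some $r>4/3$. Under $P'$, the map $\lambda\mapsto u(G^e+\lambda\cdot G)$ is strictly convex for every bounded $G^e$.*

*(b) Let $1<r<4/3$ and $n=1$. There are regular priors $P'$, with $\|dP'/dP-1\|_{L^r(P)}$ arbitrarily small, under which the conclusion of Theorem 2.2(b) holds with bounded claims $G^e$.*

## 3 Redundant Options

### 3.1 Reduction to Replication

**Definition 3.1.** Given $Q\in\mathcal M^a$, a bounded claim $F$ is *$Q$-redundant* if, under $Q$, the martingale $\mathbb E^Q[F\mid\mathcal F_t]$ is a constant plus a stochastic integral with respect to $S$.

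**Theorem 3.2.** *(a) Let $\lambda\ne0$, and suppose that $\lambda\cdot G$ is $Q$-redundant, where $Q\in\mathcal M^a_r$ for some $r>1$. Then $dQ/dP\notin L^{4/3}$. More precisely, $\mathbb E[(dQ/dP)^{4/3}1_E]=\infty$ whenever $t_*<T$, $E\in\mathcal F_{t_*}$ and $Q(E)>0$.*

*(b) Let $1<r<4/3$ and $K>0$. There is a nonempty open interval $I$ such that, for every $g\in I$, there exist $Q\in\mathcal M^a_r$ and a wealth process $V=g+\int\theta\,dS$ with*

$$0\le V\le K\quad P\text{-a.s.},\qquad V_T=(K-S_T)^+\quad Q\text{-a.s.}$$

To deduce the results of Section 2 we use two lemmas, proved in Section 3.2. Both hold, with the same proofs, under any regular prior.

**Lemma 3.3.** *Suppose that $t\mapsto u(X+t\lambda\cdot G)$ is affine on $[-1,1]$, where $X\in L^p$. If $Q$ is a maximizer in (2.2) for $X$, then $\lambda\cdot G$ is $Q$-redundant.*

**Lemma 3.4.** *Let $X\in L^s$, $p\le s<\infty$, and let $Q$ be a maximizer in (2.2). There are $t_*<T$ and $E\in\mathcal F_{t_*}$ with $Q(E)>0$ and $1_E\,dQ/dP\in L^{s/(p-1)}$.*

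*Proof of Theorem 2.2.* In (a) we may assume $s<\infty$. If the convex function in question were affine on a segment, the two lemmas would contradict Theorem 3.2(a).

For (b), put $r=s/(p-1)\in[q,4/3)$. Choose $g_-<g<g_+$ in the interval $I$ of Theorem 3.2(b), with corresponding measures $Q_-,Q,Q_+$. These price the put at $g_-,g,g_+$, so mixing $Q_\pm$ with a small multiple of $Q^0$ proves (2.4). Let $Z_T=dQ/dP$, let $V$ be the wealth process for $g$, and set

$$G^e=c_\xi\big(Z_T/\|Z_T\|_q\big)^{q-1}+\bar\lambda K\,1_{\{Z_T>0\}}\in L^s.\tag{3.1}$$

Since $|G-V_T|\le K$, and $G=V_T$ on $\{Z_T>0\}$, we have for $|\lambda|\le\bar\lambda$

$$\lambda G+\bar\lambda K\,1_{\{Z_T>0\}}\le\lambda V_T+\bar\lambda K,$$

with equality $Q$-a.s. The right side has the same expectation under every martingale measure. By (2.3), $Q$ is a maximizer for $G^e+\lambda G$. The convex function $u(G^e+\lambda G)-\lambda g$ is therefore constant on $[-\bar\lambda,\bar\lambda]$, and so attains its minimum there. □

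*Proof of Theorem 2.3.* For (a), suppose that strict convexity fails. Lemma 3.3 gives a measure $Q$, with $Z'=dQ/dP'\in L^q(P')$, under which some $\lambda\cdot G$, $\lambda\ne0$, is redundant. By Lemma 3.4, for any finite $N$ we can choose $E$ with $Z'1_E\in L^N(P')$. The density $D=dP'/dP$ satisfies $\mathbb E^{P'}[D^{r-1}]<\infty$, where $r-1>1/3$, and

$$\mathbb E\big[(dQ/dP)^a1_E\big]=\mathbb E^{P'}\big[(Z')^aD^{a-1}1_E\big].$$

By Hölder's inequality, this is finite for $a=4/3$ if $N$ is large. It is finite without the indicator if $a>1$ is close to one. This contradicts Theorem 3.2(a).

For (b), take $Q_-,Q,Q_+\in\mathcal M^a_r$ as in the preceding proof, and let

$$P'=(1-\varepsilon)P+\tfrac\varepsilon3(Q_-+Q+Q_+).$$

Its density process satisfies $D\ge1-\varepsilon$, and $D_T\to1$ in $L^r$ as $\varepsilon\to0$. Its market price of risk is $(1-\varepsilon)\chi/D$, which is bounded. All three measures have bounded densities with respect to $P'$. The preceding proof now applies under $P'$, and the claim (3.1) is bounded. □

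### 3.2 Proofs of Lemma 3.3 and Lemma 3.4

*Proof of Lemma 3.3.* The affine minorant defined by $Q$ in (2.2) touches the given affine function at $t=0$. Hence $Q$ is also a maximizer for $X\pm\lambda\cdot G$. Let $N$ be a $Q$-martingale orthogonal to $S$, with $N_0=0$ and $|N|\le1$. Both measures $(1\pm N_T)\,dQ$ lie in $\mathcal M^a_q$. Applying (2.3) to both claims and subtracting gives $\mathbb E^Q[N_T\,\lambda\cdot G]=0$.

All $Q$-martingales are continuous. We may thus take for $N$ the orthogonal part in the Kunita–Watanabe decomposition of $\lambda\cdot G$, stopped when its modulus reaches one. Then $\mathbb E^Q[N_T^2]=0$, so the orthogonal part vanishes. □

*Proof of Lemma 3.4.* We use the distribution function method of [6]. Put $r=s/(p-1)$. We may assume $r>q$. Given $\varepsilon\in(0,\frac12)$, choose $t_*<T$ such that

$$\mathbb E[(Z^0_T/Z^0_\vartheta)^q\mid\mathcal F_\vartheta]\le1+\varepsilon$$

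for all stopping times $\vartheta\ge t_*$. This is possible because $\chi$ is bounded. Let $Z$ be the density process of $Q$. Choose $z_0$ so that $E=\{Z_{t_*}\le z_0\}$ has positive $Q$-measure, and put $Z^*=1_E\max_{t\ge t_*}Z_t$ and $A_z=\{Z^*\ge z\}$.

For $z>z_0$, let $\vartheta$ be the first time after $t_*$ at which $Z=z$. Define $Z'=zZ^0_T/Z^0_\vartheta$ on $A_z$, and $Z'=Z_T$ elsewhere. This is the density of a measure in $\mathcal M^a_q$. Convexity, (2.3) and Young's inequality give

$$\mathbb E[Z_T^q-(Z')^q]\le C\,\mathbb E[(Z_T-Z')X]\le\varepsilon\,\mathbb E[Z_T^q+(Z')^q;A_z]+C_\varepsilon\mathbb E[|X|^p;A_z].$$

Consequently,

$$(1-\varepsilon)\mathbb E[Z_T^q;A_z]\le(1+\varepsilon)^2z^qP(A_z)+C_\varepsilon\mathbb E[|X|^p;A_z].$$

The function $y\mapsto y^q-z^q-qz^{q-1}(y-z)$ is nonnegative and convex, and $\mathbb E[Z_T-z;A_z]=0$. Jensen's inequality at the hitting time of $2z$ therefore yields

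$$\mathbb E[Z_T^q;A_z]\ge z^qP(A_z)+(2^q-1-q)z^qP(A_{2z}).$$

Together, these imply

$$z^qP(A_{2z})\le C_q\varepsilon z^qP(A_z)+C_\varepsilon\mathbb E[|X|^p;A_z],$$

where $C_q$ depends only on $q$. Multiply by $z^{r-q-1}$ and integrate over $(z_0,z_1)$. With $e=\mathbb E[(Z^*\wedge z_1)^r]$, Hölder's inequality gives

$$2^{-r}e\le z_0^r+C_q\varepsilon e+C_\varepsilon\|X\|_s^p\,e^{1-q/r}.$$

If $C_q\varepsilon<2^{-r}$, this bounds $e$ independently of $z_1$. □

### 3.3 A Comparison to Utility Maximization and Market Completion

For exponential utility [9], and for strictly concave utilities on the half-line [14], uniqueness follows under standard assumptions once no combination of the options is replicable under $P$. That options add to the span of the stock in stochastic volatility models is the subject of [12] and [7]. With a one-sided loss, Lemma 3.3 requires replicability to be ruled out under measures that need not be equivalent to $P$. Theorem 3.2(b) shows that this is a strictly stronger requirement.

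Martingale representation under absolutely continuous changes of measure is studied in [2]. Its relation to extremality in semi-static markets is studied in [1], where the classical perturbation used in Lemma 3.3 also appears. We are not aware of an earlier moment threshold for the densities under which an option becomes redundant.

## 4 Implied Volatility Coordinates

Fix a strike $K$, and write $\tau=T-t$ and $k_t=\log(S_t/K)$. Constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, are deterministic.

Let $\Sigma$ be a primitive of $\sigma$, and define

$$y(k,z)=\Sigma^{-1}(\Sigma(z)+\nu k),\quad h(k,z)=\frac1{\sigma(y(k,z))},\quad m(k,z)=\int_0^1h(vk,z)\,dv,\quad\psi=\log m.$$

Thus $1/m$ is the harmonic mean volatility of Berestycki, Busca and Florent [3], and

$$m(1+k\psi_k)=h.\tag{4.1}$$

Define $U_t$ by $y(k_t,U_t)=Y_t$. Itô's formula gives

$$dk=\sigma_t\,dB^1-\tfrac12\sigma_t^2\,dt,\qquad dU=\nu'c_t\,dB^2+O(1)\,dt,\tag{4.2}$$

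where $c_t=\sigma(Y_t)/\sigma(U_t)$ satisfies $c_t\asymp1$ and $c_t=1+O(|k_t|)$.

By Assumption 2.1, $-h_z\asymp\sigma'(y(k,z))$, and all derivatives of $h$ of orders one to three are $O(|h_z|)$. Since $h_z$ has constant sign, the corresponding derivatives of $m$ and $\psi$ are $O(|\psi_z|)$, and

$$e^{-C(1+|k|+|z|)}\le-\psi_z\le C.$$

As $\log|h_z|$ is Lipschitz, integration also gives $e^{-C|k|}\le h_z/m_z\le1+C|k|$. By the mean value theorem, for $|z'-z|\le1$,

$$\varrho(k,z,z'):=\frac{h(k,z')/h(k,z)-1}{\psi_z(k,z')}=(z'-z)\big(1+O(|k|+|z'-z|)\big).\tag{4.3}$$

Let $\Pi(t,k,z)$ be the Black–Scholes put price with volatility $1/m(k,z)$. Write $w=\sqrt\tau/m$ and $\mathcal V=Kw\,\varphi(k/w-w/2)$, where $\varphi$ is the standard normal density.

**Lemma 4.1.** *If $J$ is an Itô process and $d\psi(k_t,J_t)=\eta_0\,dt+\eta_1\,dB^1+\eta_2\,dB^2$, then*

$$d\Pi(t,k_t,J_t)=(\cdots)\,dB^1-\mathcal V\eta_2\,dB^2+\mathcal V\,\mathcal D\,dt,$$

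*where*

$$\mathcal D=\frac{m^2\big((\sigma_t+k\eta_1)^2+k^2\eta_2^2\big)-1}{2\tau}-\eta_0-\frac{\sigma_t\eta_1}2+\frac{\eta_1^2+\eta_2^2}2\Big(1-\frac{w^2}4\Big).$$

The equation $\mathcal D=0$ is Schönbucher's drift condition [13]. The computation is in Appendix A.

## 5 The Lower Bound

We prove Theorem 3.2(a) by contradiction. Let $Z$ be the density process of $Q$, and assume that $\mathbb E[Z_T^{4/3}1_E]<\infty$. Since $Z_T\in L^r$, Hölder's inequality gives

$$Q(A)\le C\,Q^0(A)^{1/C}\quad\text{for all events }A.\tag{5.1}$$

In particular, $\sup_t|U_t|$ has Gaussian tails under $Q$.

### 5.1 Weighting the Paths near the Strike

After scaling, some $\lambda_i$ equals one; let $K=K_i$. Subtracting an affine function of $S_T$ from $\lambda\cdot G$, we obtain a claim $F$ that equals $(K-S_T)^+$ on $\{|k_T|\le\delta_0\}$, for some $\delta_0\in(0,1)$. By redundancy, $\mathbb E^Q[F\mid\mathcal F_t]$ is driven by $B^1$ alone. Set

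$$M_t=\mathbb E^Q[F\mid\mathcal F_t]-\Pi(t,k_t,U_t),\qquad x_t=k_t\,m(k_t,U_t)/\sqrt\tau.$$

As $\sigma$ is bounded, $\sup_t|M_t|$ has all moments under $Q$.

Apply Lemma 4.1 with $J=U$. Here $\eta_0=O(|\psi_z|)$, $\eta_1=\sigma_t\psi_k$ and $\eta_2=\nu'c_t\psi_z$. By (4.1), $m(\sigma_t+k\eta_1)=1$. Hence

$$dM=(\cdots)\,dB^1-\kappa\,(d\tilde B^2+\hat\gamma\,dt),\qquad\hat\gamma=\gamma+O(1+x^2),\tag{5.2}$$

where

$$\kappa=-\mathcal V\eta_2=\sqrt\tau\,\varphi(x)\,a(t,k,U),\qquad a=K\nu'c\,|\psi_z|\,m^{-1}e^{k/2-w^2/8}.$$

The function $\log a$ has bounded first and second derivatives. While $|k|\le1$, (4.1) and (4.2) give $d(\sqrt\tau x)=dB^1+O(|k|)\,dB^2+O(1)\,dt$, and therefore

$$d\log\frac\kappa\tau=-\frac x{\sqrt\tau}\,dB^1-\frac{x^2}{2\tau}\,dt+O(1+x^2)\,dB^1+O(1+x^2)\,dB^2+O(1+x^2)\frac{dt}{\sqrt\tau}.\tag{5.3}$$

Take $t_0=T-\tau_0>t_*$ close to $T$. We work on the event $E_0=E\cap\{|x_{t_0}|<\log(1/\tau_0)\}$ and write $\hat{\mathbb E}[\,\cdot\,]=\mathbb E^Q[\,\cdot\,;E_0]$. For $t\ge t_0$ define

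$$dH=-H\frac x{\sqrt\tau}\,dB^1,\quad H_{t_0}=\frac{\kappa_{t_0}}{\tau_0},\qquad\Lambda=\log\frac\kappa{\tau H},\qquad d\bar\Lambda=\frac{\Lambda-\bar\Lambda}\tau\,dt,\quad\bar\Lambda_{t_0}=0.$$

Weighting by $H$ turns the stock approximately into a bridge to the strike, as in the gamma-weighted representation of implied variance [8, Chapter 3]. Let

$$\vartheta=\inf\big\{t\in[t_0,T):|x_t|\ge\log(1/\tau)\ \text{ or }\ |\Lambda_t-\bar\Lambda_t|\ge\tau^{1/4}\big\}\wedge T.$$

Up to $\vartheta$ we have $|k|\le\delta_0/2$ and $|\Lambda|,|\bar\Lambda|\le5\tau_0^{1/4}$. Thus, with constants independent of $t_0$,

$$\kappa\asymp\tau H,\qquad e^{-C(1+|U|)}\tau^{-1/2}e^{-x^2/2}\le H\le C\tau^{-1/2}e^{-x^2/2}.\tag{5.4}$$

In particular, $H_{t\wedge\vartheta}$ is a $Q$-martingale on $[t_0,T)$. The mass $\pi(t)=\hat{\mathbb E}[H_t;t<\vartheta]$ decreases to a limit $\pi_\infty$, and

$$\pi(t)-\pi_\infty=\hat{\mathbb E}[H_\vartheta;t<\vartheta<T].$$

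The next two lemmas, proved in Section 5.2, show that little is lost by stopping.

**Lemma 5.1.** *For every $N$ there is $C_N$, independent of $t_0$ close to $T$, such that*

$$\hat{\mathbb E}\big[H_\vartheta+M_\vartheta^2/H_\vartheta;\ t<\vartheta<T\big]\le C_N\tau^N,\qquad t_0\le t<T.$$

**Lemma 5.2.** *If $t_0$ is close enough to $T$, then $\pi_\infty>0$.*

*Proof of Theorem 3.2(a).* Fix $t_0$ as in Lemma 5.2, and put

$$\Gamma_0(t)=\hat{\mathbb E}[H_t\gamma_t^2;t<\vartheta],\qquad\Gamma(t)=\hat{\mathbb E}[H_t\hat\gamma_t^2;t<\vartheta].$$

*Step 1: the moment bound limits the drift.* By (2.1), the $Q$-drift of $H\log Z$ is $H\big(\frac12(\chi^2+\gamma^2)+\chi x/\sqrt\tau\big)$. The variables $\log Z$, evaluated at stopping times, are bounded in $L^2(Q)$. So the local martingale part, stopped at $\vartheta$, is a martingale on $[t_0,T)$. Since $\tau^{-1/2}\log(1/\tau)$ is integrable,

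$$\tfrac12\int_{t_0}^t\Gamma_0\le C+\hat{\mathbb E}[H_\vartheta\log Z_\vartheta;\vartheta\le t]+\hat{\mathbb E}[H_t\log Z_t;t<\vartheta].$$

The middle term is bounded, because (5.4) and Lemma 5.1 give $\hat{\mathbb E}[H_\vartheta^2;\vartheta<T]<\infty$. By Jensen's inequality, the last term is at most

$$3\pi(t)\log\frac{\hat{\mathbb E}[H_tZ_t^{1/3};t<\vartheta]}{\pi(t)}.$$

Moreover,

$$\sqrt\tau\,\hat{\mathbb E}[H_tZ_t^{1/3};t<\vartheta]\le\mathbb E\big[\sqrt\tau H_t1_{\{t<\vartheta\}}Z_T^{4/3};E_0\big]\longrightarrow0$$

by dominated convergence. Indeed, $\sqrt\tau H_t1_{\{t<\vartheta\}}$ is bounded, and the nonnegative $Q^0$-local martingale $H$ has a finite limit $P$-a.s. Since $(\pi(t)-\pi_\infty)\log\tau\to0$, we obtain $\int_{t_0}^t\Gamma_0-3\pi_\infty\log(1/\tau)\to-\infty$.

Summing over dyadic intervals then gives $\int_{t_0}^T\tau^{1/4}\Gamma_0\,dt<\infty$. By (5.2), $\Gamma\le(1+\tau^{1/4})\Gamma_0+C\tau^{-1/4}\log^4\tau$. Therefore

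$$\int_{t_0}^t\Gamma-3\pi_\infty\log\frac1\tau\longrightarrow-\infty,\qquad\int_{t_0}^T\tau^{1/4}\,\Gamma\,dt<\infty.\tag{5.5}$$

*Step 2: a limited drift cannot contract $M$ quickly.* Put $\bar M=e^{-\bar\Lambda}M$ and $\bar\kappa=\tau e^{\Lambda-\bar\Lambda}$, so that $\bar\kappa=\tau(1+O(\tau^{1/4}))$ before $\vartheta$. In Itô's formula for $\bar M^2/H$, the second-order terms from $B^1$ are nonnegative, by joint convexity in $(\bar M,H)$. By (5.2), the $Q$-drift of $\bar M^2/H$ before $\vartheta$ is thus at least

$$\bar\kappa^2H-2\bar\kappa\bar M\hat\gamma-2\tau^{-3/4}\bar M^2/H.$$

Define

$$\Phi(t)=\hat{\mathbb E}[\bar M_t^2/H_t;t<\vartheta],\qquad\tilde\Phi(t)=\Phi(t)-\hat{\mathbb E}[\bar M_\vartheta^2/H_\vartheta;t<\vartheta<T]+\tau^4.$$

Then $\tilde\Phi(t)-\tau^4$ differs by a constant from $\hat{\mathbb E}[\bar M^2_{t\wedge\vartheta}/H_{t\wedge\vartheta}]$. By (5.4), the supremum of $\bar M^2/H$ over $[t_0,t\wedge\vartheta]$ is integrable for $t<T$. Localization shows that $\tilde\Phi$ is locally absolutely continuous, with derivative equal to the expected drift minus $4\tau^3$.

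Near $T$, Lemma 5.1 gives $\tilde\Phi\ge\Phi+\tau^4/2$. The Cauchy–Schwarz inequality now yields, almost everywhere near $T$,

$$\begin{aligned}\tilde\Phi'&\ge(1-C\tau^{1/4})\pi_\infty\tau^2-2(1+C\tau^{1/4})\tau\sqrt{\tilde\Phi\,\Gamma}-2\tau^{-3/4}\tilde\Phi\\&\ge-\Big((1+C\tau^{1/4})\frac\Gamma{\pi_\infty}+2\tau^{-3/4}\Big)\tilde\Phi.\end{aligned}$$

The second line follows by completing the square. It is analogous to the minimal power bound for stabilizing an unstable linear system [5]. Integrating and using (5.5), we find that $\tilde\Phi(t)/\tau^3\to\infty$. Hence

$$\Phi(t)/\tau^3\longrightarrow\infty.\tag{5.6}$$

*Step 3: replication requires faster contraction.* On $\{\vartheta=T\}$ we have $k_T=0$, so $M_T=0$. By (5.2), on $\{t<\vartheta\}$,

$$M_t=\mathbb E^Q\Big[M_\vartheta1_{\{\vartheta<T\}}+\int_t^\vartheta\kappa_v\hat\gamma_v\,dv\ \Big|\ \mathcal F_t\Big].$$

Apply the conditional Cauchy–Schwarz inequality, with weight $H_\vartheta1_{\{\vartheta<T\}}$ in the first term and $(T-v)H_v$ in the second. These weights have conditional masses at most $H_t$ and $\tau^2H_t/2$. With (5.4) and Lemma 5.1, this gives

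$$\Phi(t)\le C\tau^4+C\tau^2\int_t^T(T-v)\Gamma(v)\,dv.$$

By Fubini's theorem and (5.5),

$$\int_{t_0}^t\frac{\Phi(v)}{(T-v)^4}\,dv\le C+C\int_{t_0}^T\Gamma(v)\min\Big(1,\frac{T-v}\tau\Big)dv\le C+C\sum_{i\ge0}2^{-i}\log\frac{2^i}\tau.$$

The right side is $O(\log(1/\tau))$. By (5.6), the left side divided by $\log(1/\tau)$ tends to infinity, a contradiction. □

### 5.2 Proofs of Lemma 5.1 and Lemma 5.2

*Proof of Lemma 5.1.* It suffices to bound the contribution of $\{\delta/2\le T-\vartheta<\delta\}$ by $C_N\delta^N$, for $\delta\le\tau_0$. Let $\mathcal B$ be the event that at least one of the following occurs:

- $\vartheta$ lies in this range and the boundary for $|\Lambda-\bar\Lambda|$ is reached;
- $k$ or $Y$ oscillates by more than $\delta^{1/4}$ on $[T-\delta,T]$.

We have $\Lambda_t-\bar\Lambda_t=\tau\int_{t_0}^t(T-v)^{-1}d\Lambda_v$. By (5.3), up to time $\vartheta\wedge(T-\delta/2)$ this integral has total $Q^0$-drift $O(\delta^{-1/2}\log^2\delta)$ and quadratic variation $O(\delta^{-1}\log^4\delta)$. In the first case its modulus must reach $\delta^{-3/4}$. The exponential martingale inequality, applied in both cases, and (5.1) give

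$$Q(\mathcal B)\le C\exp(-\delta^{-1/4}).$$

On the given range, $H_\vartheta\le C\delta^{-1/2}$, and the $L^4(Q)$ norm of $1/H_\vartheta$ is at most $C\exp(\log^2\delta)$. By Hölder's inequality, $\mathcal B$ contributes $O(\delta^N)$.

It remains to treat exits with $|x|=\log(1/\tau)$, where $x,\tau$ are now evaluated at $\vartheta$. Here $H_\vartheta=O(\delta^N)$ by (5.4). Let $\ell$ be the affine function that agrees with the put payoff near $S_\vartheta$. Integrating the Black–Scholes vega from zero volatility gives

$$0\le\Pi(\vartheta,k_\vartheta,U_\vartheta)-\ell(S_\vartheta)\le Ce^{-x^2/2}.$$

Off $\mathcal B$, the variable $F-\ell(S_T)$ is bounded, and vanishes unless $k_Tk_\vartheta<0$. In that case $\int_\vartheta^T\sigma_v\,dB^1_v$ has modulus at least $(1-o(1))\sigma_\vartheta\sqrt\tau|x|$ and quadratic variation at most $(1+o(1))\sigma_\vartheta^2\tau$, with $o(1)$ uniform as $\delta\to0$. For small $\delta$, this has conditional $Q$-probability at most $2e^{-x^2/3}$. Since $S$ is a $Q$-martingale,

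$$|M_\vartheta|\le Ce^{-x^2/3}+C\,\mathbb E^Q[(1+S_T)1_{\mathcal B}\mid\mathcal F_\vartheta].$$

By (5.4), the first term contributes at most $e^{C(1+|U_\vartheta|)}e^{-x^2/6}$ to $M_\vartheta^2/H_\vartheta$, which has expectation $O(\delta^N)$. The second contributes $O(\delta^N)$ by Hölder's inequality, as before. □

*Proof of Lemma 5.2.* We use a barrier of the kind found in [11]. Choose $A$ with $Q(E\cap\{k_{t_*}^2<A(T-t_*)\})>0$, and let $\Theta_t=(1-k_t^2/(A\tau))^+$. By (4.2), the $Q$-drift of $\tau^{-N}\Theta^3$ is at least

$$\tau^{-N-1}\Theta\big(N\Theta^2-C\Theta+C^{-1}(1-\Theta)\big),$$

with $C$ independent of $N$. For large $N$ this is nonnegative. Hence

$$Q(E\cap\{k_{t_0}^2\le A\tau_0\})\ge\tau_0^N/C.$$

Removing the event $\{|U_{t_0}|>\log(1/\tau_0)\}$ costs only $O(\tau_0^{N+1})$. On what remains, $x_{t_0}$ is bounded and $H_{t_0}\ge\tau_0^C/C$. Thus $\pi(t_0)$ is bounded below by a fixed power of $\tau_0$. By Lemma 5.1, $\pi(t_0)-\pi_\infty$ decays faster than every power of $\tau_0$. □

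## 6 The Example

We now prove Theorem 3.2(b), working under $Q^0$. Since $Z^0_T$ has all moments and $r$ may be increased slightly, it suffices to obtain $dQ/dQ^0\in L^r(Q^0)$.

We quote the wealth as $\Pi(t,k_t,J_t)$ for a process $J$ driven by $B^1$ alone. When $\nu=0$ and $J$ has finite variation, this is the strategy of Bick [4]. Here the volatility of $J$ serves as a control, and the change of measure keeps $U$ in a shrinking band around $J$.

### 6.1 Construction of the Hedge and the Measure

The conjugate exponent $r'=r/(r-1)$ exceeds $4$. We can therefore choose $0<\beta<\alpha<1$ and $N\ge2$ with

$$r'-1>\frac3\beta+\frac3{2N}.$$

Let $L=\sqrt{2N/\beta}$ and $f(j)=-N\log(1-j^2/L^2)$ for $|j|<L$. From $f'=\beta j/(1-j^2/L^2)$ we get

$$jf'\le\frac{f'^2}\beta,\qquad0\le f''\le\beta+\frac3{2N}f'^2,\qquad1+f'^2\le Ce^f.\tag{6.1}$$

Hence, for some $\delta>0$,

$$-\frac\alpha2+\frac32jf'+\frac12\big(f''-(r'-1)f'^2\big)\le-\delta(1+f'^2).\tag{6.2}$$

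Next let $A_0(x)=\int|x+v|^{-\alpha}\varphi(v)\,dv$. The heat equation and scaling give $A_0''+xA_0'=-\alpha A_0$. Also $A_0\asymp(1+|x|)^{-\alpha}$, and $|A_0^{(i)}|\le C(1+|x|)^{-i}A_0$ for $i=1,2$. In this section we put

$$x_t=\frac{k_t}{\sigma_t\sqrt\tau},\qquad A_t=A_0(x_t)+\tau^{\alpha/2}.$$

Since $d(k/\sigma_t)=(1+O(|k|))\,dB^1+O(|k|)\,dB^2+O(1+|k|)\,dt$, Itô's formula gives

$$\frac{dA}A=\Big(-\frac\alpha2+O(\sqrt\tau)\Big)\frac{dt}\tau+O(\tau^{-1/2})\,dB^1+O(1)\,dB^2.\tag{6.3}$$

We also have $1/A\le C\min(1+|x|,\tau^{-1/2})$.

Let $\varepsilon>0$ be small. Constants depend on $\varepsilon$ only where indicated. Given a value of $J$, define

$$j=\frac{J-U}{\nu'\sqrt{\tau\wedge\varepsilon^2}},\qquad R=\varepsilon+Ae^{f(j)},\qquad\omega=\frac{r'}2c_t^2\,\frac{\varepsilon f'(j)}R\,1_{\{\tau<\varepsilon^2\}},$$

and, with $m=m(k,J)$ and $\varrho=\varrho(k,U,J)$,

$$\zeta=-\frac km\Big(\frac\varrho{1+k^2}+\frac{\nu'\sqrt\tau\,\omega}{\tau+k^2}\Big).$$

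Starting from any $J_0$ with $|j_0|<L$, solve

$$dJ=b^J\,dt+\zeta\,dB^1,$$

where $b^J$ is the value that makes $\mathcal D=0$ in Lemma 4.1. It is well defined because $\psi_z\ne0$. The coefficients are locally Lipschitz in $J$ on $\{|j|<L\}$. So the solution exists up to the limit $\vartheta$ of the stopping times

$$\vartheta_i=\inf\{t:|j_t|\ge L-1/i\}\wedge(T-1/i).$$

Finally, let $R^{(2)}$ be the coefficient of $dB^2$ in $dR$, and define

$$\gamma=-\frac{R^{(2)}}{(r-1)R},\qquad D=\mathcal E\Big(\int\gamma\,dB^2\Big).$$

**Lemma 6.1.** *If $\varepsilon$ is small enough, then $\gamma$ is bounded on each $[0,\vartheta_i]$, and the $Q^0$-drift of $D^rR$ on $[0,\vartheta)$ is at most $C_\varepsilon\tau^{\alpha/2-1}D^rR$.*

*Proof of Theorem 3.2(b).* Since $\tau^{\alpha/2-1}$ is integrable, the lemma gives

$$\sup_i\mathbb E^{Q^0}[D_{\vartheta_i}^rR_{\vartheta_i}]<\infty.$$

As $R\ge\varepsilon$, the martingale $(D_{\vartheta_i})_i$ converges a.s. and in $L^r(Q^0)$ to a probability density $D_\infty$. Define $dQ=D_\infty\,dQ^0$. The process $B^1$ is a Brownian motion in the given filtration under each $D_{\vartheta_i}\,dQ^0$, and therefore under their total variation limit $Q$. Thus $Q\in\mathcal M^a$.

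On $\{\vartheta<T\}$ we have $R_{\vartheta_i}\to\infty$, so Fatou's lemma forces $D_\infty=0$ there. Hence $Q(\vartheta=T)=1$.

Let $V_t=\Pi(t,k_t,J_t)$ for $t<\vartheta$. Since $\eta_2=\mathcal D=0$ in Lemma 4.1, $V$ is a constant plus an integral with respect to $B^1$, and hence with respect to $S$. It takes values in $[0,K]$, so it extends continuously to $\vartheta$, where we stop it. On $\{\vartheta=T\}$, boundedness of the volatility $1/m$ gives $V_T=(K-S_T)^+$. Finally, $\Pi$ is strictly increasing in its last argument, so $V_0$ ranges over an open interval as $J_0$ varies. □

### 6.2 Proof of Lemma 6.1

By (6.1) and the bound on $1/A$,

$$|\omega|\le C|f'|,\qquad|\omega|\le C\varepsilon/A\le C\varepsilon\min(1+|x|,\tau^{-1/2}).\tag{6.4}$$

Both $|k|\sqrt\tau/(\tau+k^2)$ and $\tau/(\tau+k^2)$ are at most $C/(1+|x|)$. Together with (4.3) and $|J-U|\le L\varepsilon$, this shows that $\zeta=O(\varepsilon)$.

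In Lemma 4.1 we have $\eta_1=\sigma_t\psi_k+\psi_z\zeta$ and $\eta_0=\psi_zb^J+O(|\psi_z|)$. By (4.1) and the definition of $\varrho$,

$$m(\sigma_t+k\eta_1)=1+\psi_z\Delta,\qquad\Delta:=\varrho+mk\zeta=\frac\varrho{1+k^2}-\nu'\sqrt\tau\,\frac{k^2}{\tau+k^2}\,\omega.$$

The equation $\mathcal D=0$ therefore reads

$$b^J=\frac{\Delta+\frac12\psi_z\Delta^2}\tau+O(1).\tag{6.5}$$

By the choice of $\gamma$,

$$\operatorname{drift}(D^rR)=D^r\Big(\operatorname{drift}(R)-\frac{r'}2\frac{(R^{(2)})^2}R\Big).\tag{6.6}$$

*The range $\tau<\varepsilon^2$.* By (4.3) and (6.4),

$$\frac\Delta{\nu'\sqrt\tau}=j-\omega+O(\varepsilon)+O(|k|\wedge1),\qquad\frac{\Delta^2}{\sqrt\tau}\le C\sqrt\tau(1+\omega^2)\le C\varepsilon(1+|f'|).$$

With (4.2) and (6.5), this gives

$$dj=\Big(\frac32j-\omega+O(|k|\wedge1)+O(\varepsilon)(1+|f'|)\Big)\frac{dt}\tau+\frac{O(\varepsilon)\,dB^1-c_t\,dB^2}{\sqrt\tau}.$$

In view of (6.3), $R^{(2)}=Ae^f(-c_tf'+O(\varepsilon))/\sqrt\tau$. The drift (6.6) thus equals $D^rAe^f\Psi/\tau$, where

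$$\begin{aligned}\Psi={}&-\frac\alpha2+\Big(\frac32j-\omega\Big)f'+\frac{c_t^2}2(f''+f'^2)-\frac{r'}2c_t^2f'^2\Big(1-\frac\varepsilon R\Big)\\&+O(|k|\wedge1)|f'|+O(\varepsilon)(1+f'^2).\end{aligned}$$

The control $\omega$ cancels the term containing $\varepsilon/R$ exactly, leaving

$$\Psi=-\frac\alpha2+\frac32jf'+\frac{c_t^2}2\big(f''-(r'-1)f'^2\big)+O(|k|\wedge1)|f'|+O(\varepsilon)(1+f'^2).$$

Recall that $c_t=1+O(|k|)$. By (6.2), there is $\bar k>0$ such that $\Psi\le0$ for $|k|\le\bar k$ and small $\varepsilon$.

For $|k|>\bar k$ we use $c_t\asymp1$ and

$$f''-(r'-1)f'^2\le\beta-3f'^2.\tag{6.7}$$

These give $\Psi\le C-f'^2/C$ for small $\varepsilon$. Thus $\Psi$ is negative for $|j|$ near $L$, and $e^f\Psi\le C$. In this region we also have $A\le C\tau^{\alpha/2}$. The drift is therefore at most $C\tau^{\alpha/2-1}D^r\le C\varepsilon^{-1}\tau^{\alpha/2-1}D^rR$.

*The range $\tau\ge\varepsilon^2$.* Here $\omega=0$ and $\Delta$ is bounded, so

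$$dj=O_\varepsilon(1)\,dt+\varepsilon^{-1}\big(O(\varepsilon)\,dB^1-c_t\,dB^2\big).$$

The coefficients in (6.3) are $O_\varepsilon(1)$. The drift (6.6), divided by $D^rAe^f$, is then at most

$$C_\varepsilon(1+|f'|)+\frac{c_t^2\big(f''-(r'-1)f'^2\big)+C\varepsilon^2(1+f'^2)}{2\varepsilon^2}+C_\varepsilon\frac{f'^2}R.$$

By (6.1), $f'^2/R\le C/A\le C_\varepsilon$. By (6.7), the other terms sum to at most $C_\varepsilon$ when $\varepsilon$ is small. This proves the drift bound.

In both ranges, $|\gamma|\le C(1+|f'|)/\sqrt{\tau\wedge\varepsilon^2}$, which is bounded on each $[0,\vartheta_i]$. □

## 7 Conclusions

For puts in the models of Assumption 2.1, the equivalence condition of [10] can be removed for all claims in $L^s$, $s\ge p$, exactly when $s\ge\frac43(p-1)$. Quadratic shortfall risk therefore has at most one optimal static hedge for each square-integrable claim. For every $p>4$, some claim in $L^p$ has a continuum of them.

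The claims that show non-uniqueness are built from a martingale density and are not standard contracts. Our proofs do not cover unbounded volatility, as in the Heston model, or the endpoint $r=4/3$ in Theorem 2.3.

## A Proof of Lemma 4.1

Regard the put price as a function $\mathsf p(k,w)$, and write $d_\pm=k/w\pm w/2$. Then

$$\mathsf p_w=K\varphi(d_-),\qquad\mathsf p_{kk}-\mathsf p_k=\frac{\mathsf p_w}w,\qquad\mathsf p_{kw}=-\frac{d_-\mathsf p_w}w,\qquad\mathsf p_{ww}=\frac{d_+d_-\mathsf p_w}w.$$

With $|\eta|^2=\eta_1^2+\eta_2^2$, the process $w=\sqrt\tau e^{-\psi}$ satisfies

$$\frac{dw}w=\Big(-\frac1{2\tau}-\eta_0+\frac{|\eta|^2}2\Big)dt-\eta_1\,dB^1-\eta_2\,dB^2.$$

Since $\mathcal V=w\mathsf p_w$, the coefficient of $dB^2$ in $d\mathsf p$ is $-\mathcal V\eta_2$, and the drift is

$$\mathcal V\Big(\frac{\sigma_t^2}{2w^2}-\frac1{2\tau}-\eta_0+\frac{|\eta|^2}2+\frac{\sigma_t\eta_1d_-}w+\frac{d_+d_-|\eta|^2}2\Big).$$

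Substituting $d_-/w=k/w^2-\frac12$, $d_+d_-=k^2/w^2-w^2/4$ and $w^{-2}=m^2/\tau$ gives $\mathcal V\mathcal D$. □
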